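# Testing the Missing Data Assumptions of the Model-X Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs keep their False Discovery Rate (FDR) guarantee on data imputed from the known generative model when two conditions hold: Missing At Random (MAR) and Missingness with Ignorable Response (MIR). Both are regarded as hard to check. We determine how many rows are needed to test them jointly against alternatives at total variation distance $\varepsilon$, for discrete covariates with $K$ joint values and bounded conditional dependence. The answer is decided by the family of missingness patterns. If the family has no cycle, the minimax sample size for large $K$ is of order $\sqrt K/\varepsilon^{\max(2,w)}$, where $w$ is the largest number of mutually non-nested patterns. If it has a cycle, order $\sqrt K$ still suffices, but the dependence on $\varepsilon$ is superpolynomial for every test. It equals, up to polynomial changes, the best bound in a hypergraph removal lemma. One statistic of the imputed data attains all the upper bounds. Testing MAR without MIR is harder, and can require order $K^{5/6}$ rows for a binary response.

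## 1 Introduction

A feature selection method with an error guarantee is only as reliable as its assumptions. When the data contain missing values, some of those assumptions concern entries that the analyst never sees.

Model-X knockoffs [5] control the FDR among the hypotheses $Y\perp X_j\mid X_{-j}$ when the law of $X$ is known. Koyuncu, Gittens and Yener [11] extended the method to incomplete data by drawing the missing entries from that same law. They proved that this preserves the distribution of $(X,Y)$ under MAR and MIR. They also observed that both conditions are difficult to verify, pointing to the result that every missing data model has a MAR counterpart with equal fit [12].

That counterpart, however, is free to change the law of $X$, which the model-X framework fixes. The assumptions therefore have observable consequences, and we ask: **how many rows does it take to test them?**

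The natural approach is to impute and then check whether the imputed rows fit the model. The difficulty is that an almost perfect fit need not obviously mean that the assumptions almost hold. Suppose that three patterns reveal the three pairs among three variables. Each pattern has probability $0.4$ when the revealed pair is an edge of a graph, and probability zero otherwise. This is incompatible with MAR exactly on the triangles of the graph, where the probabilities sum to $1.2$. The misfit depends on the number of triangles, while the distance from MAR depends on the number of edges that must be deleted to destroy them. Comparing these two numbers is the triangle removal problem [16]. We show that every test faces this problem.

Section 2 gives the background. Section 3 states and proves the results, and Section 4 applies them to common pattern families. Section 5 discusses limitations and earlier work. Our contributions are to

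- find the minimax sample size, up to constants, for every pattern family without a cycle;
- show that for every other family the problem is quantitatively equivalent to hypergraph removal;
- prove a stable converse to the result of [11]: if imputation causes a small shift, the observed law is close to one satisfying MAR and MIR, whatever the alphabet sizes;
- show that the $\sqrt K$ rate is lost when MIR is dropped from the null hypothesis.

| Notation | Explanation |
|---|---|
| $P$ | Known law of $X$, called the design |
| $O$, $\mathcal P$, $J$ | Set of observed variables, family of its possible values, size of that family |
| $N$, $K$, $L$ | Numbers of rows, values of $X$, and values of $Y$ |
| $D$ | Shift of the imputed distribution |
| $\operatorname{dist}$ | Distance of the observed law from MAR and MIR |
| $w$, $\Delta$ | Width and removal function of $\mathcal P$ |

## 2 Background

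Let $X=(X_1,\dots,X_d)$, $d\ge2$, have a known, strictly positive law $P$ on a finite product set $\mathcal X$. The response $Y$ takes values in a set of size $L$. The *pattern* $O\subseteq[d]$ lies in a known family $\mathcal P$ that contains the complete pattern $[d]$. We assume that some variables are always observed and merge them all into $X_1$, so that $\bigcap_{o\in\mathcal P}o=\{1\}$.

The data are $N$ independent copies of $(O,X_O,Y)$. The conditional law of $(O,Y)$ given $X$ is unknown and unrestricted. The two conditions of [11], imposed for every $o\in\mathcal P$, are:

- **MAR:** $\Pr(O=o\mid X=x,Y=y)$ depends only on $(x_o,y)$.
- **MIR:** $\Pr(Y=y\mid X=x)$ depends only on $(x_o,y)$.

Every coordinate other than the first is absent from some pattern, and $P>0$. Hence MIR is equivalent to $Y\perp X\mid X_1$.

### 2.1 Effects of Imputation on the Data Distribution

The observed law is $P(x_o)g_o(x_o,y)$, where
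$$g_o(x_o,y)=\Pr(O=o,Y=y\mid X_o=x_o).$$
Let $\hat X$ keep the observed entries and draw the others from $P(\cdot\mid X_O)$, as in [11]. Then $(\hat X,Y)$ has law $P(x)f(x,y)$, with $f=\sum_o g_o$. Define
$$p(y\mid x_1)=\Pr(Y=y\mid X_1=x_1),\qquad r=f-p,\qquad D=\sum_y\mathbb E_P\,r(X,y)^2 .$$
Since every pattern contains $1$, we have $\mathbb E_P[f(X,y)\mid X_1]=p(y\mid X_1)$. Also $\sum_yf\le J$, and so $D\le J$.

We call $D$ the *shift*. Under MIR, the imputed and true laws of a row differ by at most $\sqrt{LD}/2$ in total variation. Knockoffs at level $q$ on the imputed data then have FDR at most $q+N\sqrt{LD}/2$.

### 2.2 The Testing Problem

Let $\mathcal N$ be the set of observed laws that arise from the design $P$ under MAR and MIR. Write $\operatorname{dist}$ for the total variation distance from the observed law to $\mathcal N$.

A design is *$\kappa$-regular* if $\nu/\kappa\le P\le\kappa\nu$ for some law $\nu$ under which $X_2,\dots,X_d$ are conditionally independent given $X_1$. This allows arbitrary dependence among the always observed variables. We study two quantities.

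- $N^*(K,\varepsilon)$ is the smallest $N$ such that every $\kappa$-regular design with $|\mathcal X|\le K$ admits a test of $\mathcal N$ against $\operatorname{dist}\ge\varepsilon$ with both error probabilities at most $1/4$.
- $\omega(\varepsilon)$ is the infimum of $D$ over $\kappa$-regular designs of any size and observed laws with $\operatorname{dist}\ge\varepsilon$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $(\mathcal P,\kappa,L)$ and may change from line to line.

### 2.3 Width, Cycles and Removal

An *antichain* is a nonempty set of patterns, none containing another. The *width* $w$ is the size of the largest antichain in $\mathcal P$. A *cycle* consists of $\ell\ge3$ patterns $o_i\in\mathcal P$ and distinct variables $j_i$ such that
$$o_i\cap\{j_1,\dots,j_\ell\}=\{j_i,j_{i+1}\},\qquad j_{\ell+1}=j_1 .$$
The patterns of a cycle form an antichain. Families without a cycle are known as $\beta$-acyclic.

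A *configuration* consists of an antichain $o_1,\dots,o_k$ in $\mathcal P$, a finite product set $V=\prod_jV_j$, and subsets $E_i\subseteq V_{o_i}$. A *copy* is a point $v\in V$ with $v_{o_i}\in E_i$ for all $i$. The *density* is the fraction of points that are copies. The *cost* is the minimum of $\sum_i|Z_i|/|V_{o_i}|$ over sets $Z_i\subseteq V_{o_i}$ such that every copy has $v_{o_i}\in Z_i$ for some $i$. The *removal function* is the nondecreasing function
$$\Delta(\gamma)=\inf\{\text{density of a configuration with cost at least }\gamma\}.$$

We use three published results.

**Lemma 1.**

(a) *[2, 6] If $\mathcal P$ has no cycle, every subfamily has a running intersection order $o_1,\dots,o_k$: for each $i>1$, the set $o_i\cap(o_1\cup\dots\cup o_{i-1})$ lies in a single earlier pattern.*

(b) *(Hypergraph removal [9, 14], in the form of [18, Corollary 1.14].) $\Delta(\gamma)>0$ for every $\gamma>0$.*

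(c) *[3, 1] For $\ell\ge3$ and $n\ge2$, there is a set $S\subseteq[n]$ with $|S|\ge n\exp(-C_\ell\sqrt{\log n})$ in which $a_1+\dots+a_{\ell-1}=(\ell-1)a_\ell$ has only constant solutions.*

Part (b) is stated in [18] for patterns of equal size. Padding the patterns with new one-valued variables reduces our case to that one.

## 3 Testing MAR and MIR in the Model-X Framework

**Theorem 1.** *The following hold for all sufficiently small $\varepsilon$. The upper bounds on $N^*$ hold for every $K$, and the lower bounds hold for $K\ge K_0(\varepsilon)$.*

(a) *If $\mathcal P$ has no cycle, then*
$$\omega(\varepsilon)\asymp\varepsilon^{\max(2,w)},\qquad N^*(K,\varepsilon)\asymp\frac{\sqrt K}{\varepsilon^{\max(2,w)}}.$$

(b) *If $\mathcal P$ has a cycle, then*
$$0<c\,\varepsilon^2\Delta(c\varepsilon^{w+1})\le\omega(\varepsilon)\le\Delta(C\varepsilon)\le\varepsilon^{c\log(1/\varepsilon)},$$
$$\frac{c\sqrt K}{\Delta(C\varepsilon)}\le N^*(K,\varepsilon)\le\frac{C\sqrt K}{\varepsilon^2\Delta(c\varepsilon^{w+1})}.$$

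We first show how to detect a shift, then that a law far from $\mathcal N$ must have one, and finally that no test does substantially better.

### 3.1 Detecting the Shift

The first proposition adapts a known principle to our null hypothesis (see Section 5).

**Proposition 1.** *An observed law belongs to $\mathcal N$ if and only if $D=0$. Moreover, any nonnegative functions $g_o(x_o,y)$ whose sum is a conditional law $p(y\mid x_1)$ define a member of $\mathcal N$.*

*Proof.* Under MAR and MIR, $\Pr(O=o,Y=y\mid X=x)$ depends only on $(x_o,y)$, so it equals $g_o$. Summing over $o$ gives $f=p$.

Conversely, if $\sum_og_o=p$, take $P(x)g_o(x_o,y)$ as the law of $(X,O,Y)$. It has design $P$, response law $p$ and mechanism $g_o/p$, so it satisfies both conditions. ∎

It is therefore enough to estimate $D$.

> **Algorithm 1: Testing the imputed rows**
>
> 1. Impute each row independently from $P(\cdot\mid X_O)$, obtaining $(\hat X^{(i)},Y^{(i)})$.
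> 2. With $H(x,x')=\dfrac{\mathbf 1\{x=x'\}}{P(x)}-\dfrac{\mathbf 1\{x_1=x_1'\}}{P(x_1)}$, compute
> $$T=\binom N2^{-1}\sum_{i<i'}\mathbf 1\{Y^{(i)}=Y^{(i')}\}\,H(\hat X^{(i)},\hat X^{(i')}).$$
> 3. Reject if $T>4\sqrt{|\mathcal X|}/N$.

**Proposition 2.** *For any positive design, Algorithm 1 has level at most $1/4$. Its power is at least $3/4$ when $ND\ge128J\sqrt{|\mathcal X|}$.*

*Proof.* The function $H$ is the kernel of the projection $\varphi\mapsto\varphi-\mathbb E_P[\varphi\mid X_1]$ on $L^2(P)$. Thus $\mathbb E_{P\otimes P}H^2\le|\mathcal X|$.

Given that one of its two rows equals $(x,y)$, a summand of $T$ has mean $r(x,y)$. Hence $\mathbb ET=\sum_y\mathbb E_P[fr]=D$. This conditional mean has second moment $\sum_y\mathbb E_P[fr^2]\le JD$. The summand itself has second moment at most $J^2|\mathcal X|$. The variance formula for U-statistics gives
$$\operatorname{Var}T\le\frac{4JD}{N}+\frac{4J^2|\mathcal X|}{N^2}.$$

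Under the null, $D=0$ and $\sum_yf=1$, so the bound improves to $4|\mathcal X|/N^2$. Chebyshev's inequality gives the level. Under the stated condition the threshold is at most $D/2$, and the probability of not rejecting is at most $4\operatorname{Var}T/D^2<1/4$. ∎

The algorithm needs neither $\varepsilon$ nor $\kappa$. A valid finite-sample p-value is also available, by resampling $\hat X$ from $P(\cdot\mid X_1)$ as in the conditional randomization test [5].

### 3.2 From a Small Shift to a Nearby Null Law

By Proposition 1, we must modify the $g_o$ so that they sum to $p$. A deficit is easily fixed by adding complete cases. An excess is harder, because lowering $g_o$ at one point lowers it at every point with the same $x_o$. The next lemma bounds the price of removing an excess.

Let $F=\sum_{i=1}^kF_i(v_{o_i})$ be defined on a finite product set with the uniform law, where $o_1,\dots,o_k$ is an antichain in $\mathcal P$. A *cover* of $F$ is a collection of nonnegative functions $c_i(v_{o_i})$ with $\sum_ic_i\ge F$ everywhere. Its *price* is $\sum_i\mathbb Ec_i$.

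**Lemma 2.** *Suppose $\sum_i\|F_i\|_\infty\le B$ with $B\ge1$, and put $\delta=\mathbb E(F_+)^2$.*

(a) *If the patterns have a running intersection order, there is a cover of price at most $(2kB+1)\,\delta^{1/\max(2,k)}$.*

(b) *For any antichain and $\eta\in(0,1)$, put $h=\eta/(2k)$ and $Q=(6kB/\eta)^k$. If $\delta<h^2\Delta(\eta/(2BQ))$, there is a cover of price at most $\eta$.*

*Proof.* (a) Constant covers handle $\delta=0$ and $\delta\ge1$. For $k=1$, take $c_1=F_+$. For $k\ge2$ and $\tau\in(0,1)$, we show by induction that some cover has price at most
$$2B(k-2)\tau+\sqrt{\delta/\tau^{k-2}}.\tag{1}$$
Taking $\tau=\delta^{1/k}$ then proves the claim.

Let $k=2$ and condition on $v_{o_1\cap o_2}$, which makes $F_1$ and $F_2$ independent. Let $t$ be the smallest number with $\Pr(F_1>t)\le\Pr(F_2\ge-t)$. Taking limits from the left also gives $\Pr(F_2>-t)\le\Pr(F_1\ge t)$. The functions
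$$c_1=(F_1-t)_+,\qquad c_2=(F_2+t)_+$$
form a cover, and $F=c_1+c_2$ on the event $\{F_1\ge t,\ F_2\ge-t\}$. Therefore, conditionally,
$$\begin{aligned}
\mathbb E(F_+)^2&\ge\Pr(F_2\ge-t)\,\mathbb Ec_1^2+\Pr(F_1\ge t)\,\mathbb Ec_2^2+2\,\mathbb Ec_1\mathbb Ec_2\\
&\ge\Pr(c_1>0)\,\mathbb Ec_1^2+\Pr(c_2>0)\,\mathbb Ec_2^2+2\,\mathbb Ec_1\mathbb Ec_2\\
&\ge(\mathbb Ec_1+\mathbb Ec_2)^2,
\end{aligned}$$
where the last step is Cauchy–Schwarz. Averaging over $v_{o_1\cap o_2}$ and using Jensen's inequality bounds the price by $\sqrt\delta$.

Let $k\ge3$ and $I=o_k\cap(o_1\cup\dots\cup o_{k-1})$. Choose a conditional quantile $t(v_I)$ with
$$\Pr(F_k>t\mid v_I)\le\tau\le\Pr(F_k\ge t\mid v_I),$$
and put $F'=\sum_{i<k}F_i+t$. Since $I$ lies in an earlier pattern, $F'$ is a sum over the first $k-1$ patterns, with the same bound $B$. Given all coordinates in those patterns, $F\ge F'$ with probability at least $\tau$. Hence $\mathbb E(F'_+)^2\le\delta/\tau$.

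Any cover of $F'$ becomes a cover of $F$ on adding $c_k=(F_k-t)_+$, and $\mathbb Ec_k\le2B\tau$. This proves (1).

(b) Round each $F_i$ down to a multiple of $h$. There are at most $Q$ tuples of rounded values. Each tuple defines a configuration whose sets $E_i$ are the corresponding level sets.

If the tuple has positive sum, then $F\ge h$ on its copies. Its density is thus at most $\delta/h^2$, and so its cost is below $\eta/(2BQ)$. Let $Z_i$ be the union, over these tuples, of the $i$th sets attaining the cost.

If $v_{o_i}\notin Z_i$ for all $i$, the rounded values at $v$ have nonpositive sum, and $F(v)\le kh$. Hence $c_i=h+B\mathbf 1_{Z_i}$ is a cover. Its price is at most $kh+BQ\cdot\eta/(2BQ)=\eta$. ∎

Subtracting a single cover could make some $g_o$ negative. We avoid this by covering all antichains at once.

**Proposition 3.** *For every family and $\varepsilon\in(0,1)$, we have $\omega(\varepsilon)\ge c\,\varepsilon^2\Delta(c\varepsilon^{w+1})$. If $\mathcal P$ has no cycle, then $\omega(\varepsilon)\ge c\,\varepsilon^{\max(2,w)}$.*

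*Proof.* We first check that Lemma 2 holds under the reference law $\nu$. After doubling $\kappa$, we may assume that $\nu$ is rational. It is then the image of a uniform product law under maps $x_1=\phi_1(v_1)$ and $x_j=\phi_j(x_1,v_j)$. Lift $F$, cover it, and take conditional expectations given $x$. Since $1\in o$, the conditional law of $v_o$ depends only on $x_o$. The result is therefore a cover of the same price.

Fix $y$. For each antichain $\mathcal A$, let $\downarrow\!\mathcal A$ be the set of patterns in $\mathcal P$ contained in a member of $\mathcal A$. Put
$$F^{\mathcal A}=\sum_{o\in\downarrow\mathcal A}g_o-p .$$
Assigning each term to a member of $\mathcal A$ that contains its variables puts $F^{\mathcal A}$ in the form of Lemma 2, with $B=J+1$. Since $F^{\mathcal A}\le r$, we have $\mathbb E_\nu(F^{\mathcal A}_+)^2\le\kappa D$.

Suppose that, for every $y$ and $\mathcal A$, there is a cover $(c_o^{\mathcal A})_{o\in\mathcal A}$ of price at most $\eta$. Define
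$$g'_o=\Big(g_o-\sum_{\mathcal A\ni o}c_o^{\mathcal A}\Big)_+ .$$
We claim that $\sum_og'_o\le p$ at every $x$. This is clear if all terms vanish. Otherwise, let $\mathcal A$ consist of the maximal patterns with $g'_o>0$ at $x$. Then
$$\sum_og'_o\le\sum_{o\in\downarrow\mathcal A}g_o-\sum_{o\in\mathcal A}c_o^{\mathcal A}\le p .$$

Add the deficit $p-\sum_og'_o$ to $g'_{[d]}$. By Proposition 1 the result is a member of $\mathcal N$. Total variation is at most the mass removed, so
$$\operatorname{dist}\le\sum_{o,y}\mathbb E_P(g_o-g'_o)\le\kappa L2^J\eta .$$

Without cycles, Lemmas 1(a) and 2(a) allow $\eta=CD^{1/\max(2,w)}$, because $k\le w$ and $D\le J$. In general, Lemma 2(b) allows $\eta=\varepsilon/(2\kappa L2^J)$ whenever $D<c\,\varepsilon^2\Delta(c\varepsilon^{w+1})$, and then $\operatorname{dist}<\varepsilon$. ∎

### 3.3 Mechanisms That Are Hard to Detect

Algorithm 1 discards the patterns after imputing, so a test that keeps them might be expected to do much better. We now rule this out. In this subsection the designs are uniform and $Y$ is constant, so MIR holds and only MAR is violated.

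Given a random mechanism, its *$M$-fold stratification* appends to $X_1$ an independent uniform label in $[M]$. Each label receives an independent draw of the mechanism. A null law restricts to a null law on each label, so a lower bound on $\operatorname{dist}$ that holds for every draw also holds after stratification.

**Lemma 3.** *For two random mechanisms indexed by $a=0,1$, let $\mathsf Q_a^{(n)}$ be the law of $n$ observed rows sharing one draw. Suppose that $\mathsf Q_0^{(1)}=\mathsf Q_1^{(1)}$ and $\chi^2(\mathsf Q_1^{(2)}\|\mathsf Q_0^{(2)})\le\beta$. For all large $M$ and $N\le\frac12\sqrt{M/\beta}$, no test separates their $M$-fold stratifications with both errors at most $1/4$.*

*Proof.* The labels have the same law under both hypotheses. Some label occurs three times with probability at most $N^3/M^2$, which tends to zero.

Otherwise, given the labels, the Kullback–Leibler divergence is at most $\beta$ times the number of coinciding pairs. That number has mean at most $N^2/(2M)$. By the Pinsker and Jensen inequalities, the total variation distance between the two mixtures is at most
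$$\sqrt{N^2\beta/(4M)}+o(1)\le\tfrac14+o(1)<\tfrac12 .\qquad∎$$

**Proposition 4.** *Suppose a configuration on $k\ge2$ patterns has density $\rho$ and cost $\gamma>0$. If $\varepsilon\le c\gamma$, then $\omega(\varepsilon)\le\rho/2$, and $N^*(K,\varepsilon)\ge c\sqrt K/\rho$ for all large $K$.*

*Proof.* Take $V_j$ to be a single point if $j$ lies in none of the $o_i$. Enlarge $V_1$ fourfold, leaving the sets $E_i$ unchanged. The density and cost become $\rho'=\rho/4$ and $\gamma'=\gamma/4$, and now $\lambda_i=|E_i|/|V_{o_i}|\le1/4$.

*Construction.* Let $X_j=(v_j,s_{j1},\dots,s_{jk})$ be independent and uniform on $V_j\times\{\pm1\}^k$. Draw independent uniform permutations $\sigma_j$ of the sets $V_j$, and independent fair signs $\xi_i(v_{o_i})$. Put
$$\zeta_i=\xi_i(v_{o_i})\prod_{j\in o_i}s_{ji},\qquad u_i=\zeta_i\,\mathbf 1\{\sigma(v)_{o_i}\in E_i\},\qquad u_i^0=\sqrt{\lambda_i}\,\zeta_i,\qquad z=\prod_iu_i .$$
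With $b=1/(3k-\frac12)$, define the probabilities of the patterns given $x$ as follows.

| Pattern | Mechanism 0 | Mechanism 1 |
|---|---|---|
| $o_1$ | $b(2+u_1^0)$ | $b(2+u_1-z)$ |
| $o_i$, $i\ge2$ | $b(2+u_i^0)$ | $b(2+u_i)$ |
| $[d]$ | $b(k-\frac12-\sum_iu_i^0)$ | $b(k-\frac12-\sum_iu_i+z)$ |

Both columns sum to one, and the first two rows are nonnegative. The last row is at least $b/2$. For mechanism 0 this follows from $|u_i^0|\le1/2$. For mechanism 1, the function $k-1-\sum_iu_i+\prod_iu_i$ is multilinear on $[-1,1]^k$, and equals $2n-1+(-1)^n\ge0$ at a vertex with $n$ negative coordinates.

Mechanism 0 is MAR. For mechanism 1, choose $j\in o_2\setminus o_1$. Flipping $s_{j2}$ changes the sign of $z$, so $\mathbb E_P[z\mid X_{o_1}]=0$. Consequently
$$g_{o_i}=b(2+u_i)\ \text{ for all } i,\qquad f=1+bz,\qquad D=b^2\rho'\le\rho/2.$$

*Distance.* Let $g'$ describe any null law, so that $\sum_ig'_{o_i}\le1$. At any copy $v$ of the permuted configuration, we can choose the signs $s_{1i}$ to make every $u_i$ equal to $1$. At that point $\sum_ig_{o_i}=3kb=1+b/2$, so $g_{o_i}-g'_{o_i}\ge b/(2k)$ for some $i$.

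Let $Z_i$ be the set of $v_{o_i}$ at which this last inequality holds for some choice of signs. These sets meet every copy, so their relative sizes sum to at least $\gamma'$. Thus the total variation distance is at least
$$\sum_i\mathbb E_P(g_{o_i}-g'_{o_i})_+\ge2^{-kd}\,\frac b{2k}\,\gamma' .$$
Every draw of mechanism 1 therefore has $\operatorname{dist}\ge c\gamma$. This proves the bound on $\omega$.

*Indistinguishability.* Now take expectations over $\sigma$ and $\xi$, at fixed points $x,x'$. Each of $u_i$, $u_i^0$ and $z$ has mean zero, so the one-row laws agree. Moreover,
$$\mathbb E\,u_i(x)u_l(x')=\mathbb E\,u_i^0(x)u_l^0(x')=\mathbf 1\{i=l,\ v_{o_i}=v'_{o_i}\}\,\lambda_i\prod_{j\in o_i}s_{ji}s'_{ji}.$$
Since $k\ge2$, the product $z(x)u_i(x')$ contains an unpaired sign $\xi_l$ and has mean zero. Finally,
$$|\mathbb E\,z(x)z(x')|=\rho'\,\mathbf 1\{v=v'\}.$$

The two-row laws therefore differ only when both rows are complete. There, their densities with respect to $P\otimes P$ differ by $b^2\,\mathbb E\,z(x)z(x')$, and the null density is at least $b^2/4$. Hence
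$$\chi^2(\mathsf Q_1^{(2)}\|\mathsf Q_0^{(2)})\le4b^2\rho'^2/|V|\le\rho^2/|V|.$$
Lemma 3 with $M=\lfloor K/(2^{kd}|V|)\rfloor$ gives $N^*\ge\sqrt{M|V|}/(2\rho)\ge c\sqrt K/\rho$. ∎

In this construction a row is complete with probability at least $1/(6k)$, whatever its values. The difficulty does not come from a shortage of complete cases.

*Proof of Theorem 1.* Proposition 3 and Lemma 1(b) give the lower bounds on $\omega$. Proposition 2 gives $N^*\le C\sqrt K/\omega(\varepsilon)$. The remaining bounds come from three constructions.

*Width one.* Choose an incomplete pattern $o$ and $j\notin o$. Let $X_j$ be a uniform sign and let the other variables be constant. Mechanism 0 chooses between $[d]$ and $o$ with equal probabilities. Mechanism 1 chooses $[d]$ with probability $\frac12+2\varepsilon\xi X_j$, where $\xi$ is a fair random sign, and chooses $o$ otherwise.

Under mechanism 1, $f=1+2\varepsilon\xi x_j$ and $D=4\varepsilon^2$. Imputation cannot increase total variation, and it sends every null law to $P$, so $\operatorname{dist}\ge\varepsilon$. The one-row laws agree, and the two-row $\chi^2$ divergence is $64\varepsilon^4$. Lemma 3 gives $N^*\ge c\sqrt K/\varepsilon^2$.

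*Width $w\ge2$.* On an antichain of size $w$, take $V_j=\mathbb Z_n^w$ and
$$E_i=\Big\{v_{o_i}:\sum_{j\in o_i}v_{ji}=0\Big\}.$$
The density is $n^{-w}$. Given $v_{o_i}$, each other constraint involves a variable outside $o_i$, and these constraints hold independently with probability $1/n$. A set $Z_i$ of relative size $a$ thus meets copies of total density at most $an^{1-w}$. The cost is therefore at least $1/n$. Proposition 4 with $n=\lfloor c/\varepsilon\rfloor$ completes part (a).

*A cycle.* We use the construction of [16, 1]. Let $V_{j_i}=\mathbb Z_{\ell n}$ for the variables of the cycle, and let the other $V_j$ be single points. With $S$ from Lemma 1(c), define
$$E_i:\ v_{j_{i+1}}-v_{j_i}\in S\quad(i<\ell),\qquad E_\ell:\ v_{j_\ell}-v_{j_1}\in\{(\ell-1)a:a\in S\}.$$
A copy gives a solution in $S$ of $a_1+\dots+a_{\ell-1}\equiv(\ell-1)a_\ell\pmod{\ell n}$. Both sides are smaller than $\ell n$, so they are equal and the solution is constant.

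There are thus exactly $\ell n|S|$ copies, and no two share an element of any $E_i$. The density is at most $1/n$, and the cost is at least $|S|/(\ell n)\ge\exp(-C\sqrt{\log n})$. It follows that $\Delta(\gamma)\le\gamma^{c\log(1/\gamma)}$ for small $\gamma$.

Finally, choose a configuration with cost at least $C\varepsilon$ and density at most $2\Delta(C\varepsilon)$. For small $\varepsilon$ it has $k\ge2$, because density equals cost when $k=1$. Proposition 4 completes part (b). ∎

### 3.4 Testing MAR Without MIR

MIR is restrictive, so one may prefer to test MAR alone. This changes the exponent of $K$, even when only one variable can be missing.

**Proposition 5.** *Let $L\ge2$. Let $X_1$ be uniform on $[M]$, and let $X_2$ be an independent uniform sign that may be missing. There is $\varepsilon_L>0$ such that, for all large $M$, testing MAR with this design against observed laws at distance at least $\varepsilon_L$ requires more than $M^{1-1/(2L+2)}$ rows.*

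*Proof.* We define the observed law at one value of $X_1$ in terms of a parameter $\theta\in[-1,1]$. Fix distinct numbers $a_y\in(\frac14,\frac12)$ and put
$$t_1=\frac{1+\theta/4}L,\qquad t_2=\frac{1-\theta/4}L,\qquad t_y=\frac1L\quad(y>2),$$
$$n_y=\frac{1+a_y\theta}{4L},\qquad\mu_y=\alpha_y+\frac{\beta_y}{1+a_y\theta}.$$
A complete row with $(Y,X_2)=(y,s)$ has probability $n_y(1+s\mu_y)/2$. An incomplete row with $Y=y$ has probability $t_y-n_y>0$. All these probabilities are affine in $\theta$.

The functions $t_y$ and $t_y/(1+a_y\theta)$ span the same space as $1$, $\theta$ and the $1/(1+a_y\theta)$. By partial fractions, we can choose the constants $\alpha_y,\beta_y$ so that
$$\Phi(\theta):=\sum_yt_y\mu_y=\frac{\eta\,\Lambda(\theta)}{\prod_y(1+a_y\theta)},$$
where $\Lambda$ is the Legendre polynomial of degree $L+1$. Take $\eta>0$ small enough that $|\mu_y|\le1$ throughout. Complete rows have total mass at most $3/8$, so the missing values can be assigned to make $X_2$ uniform. Each $\theta$ therefore gives an admissible law.

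If $\Phi(\theta)=0$, this law arises under MAR: give $(y,s)$ probability $t_y(1+s\mu_y)/2$, and observe $X_2$ with probability $n_y/t_y$. Conversely, MAR makes the complete-case mean $\mu_y$ equal to $\mathbb E[X_2\mid Y=y]$, which forces $\sum_yt_y\mu_y=0$. This sum is continuous in the observed law while all $n_y>0$. The distance from MAR is thus positive whenever $\Phi(\theta)\ne0$. Let $2\varepsilon_L$ be its mean for uniform $\theta$.

Draw $\theta$ independently for each value of $X_1$. Under the alternative, use the uniform law. The overall distance is then at least $\varepsilon_L$ with probability tending to one. Under the null, use the normalized Gauss–Legendre weights on the zeros of $\Lambda$.

These two priors have equal moments up to order $2L+1$. The data therefore have the same law unless some value of $X_1$ occurs at least $2L+2$ times. For $N\le M^{1-1/(2L+2)}$, that event has probability at most $1/(2L+2)!$, so no test has both errors at most $1/4$. ∎

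## 4 Examples

The table applies Theorem 1 to common pattern families. In each case $X_1$ is always observed, complete rows are allowed, and $k\ge2$.

| Patterns | Structure | Order of $N^*/\sqrt K$ for large $K$ |
|---|---|---|
| Monotone dropout | No cycle, $w=1$ | $\varepsilon^{-2}$ |
| Any subset of two variables missing | No cycle, $w=2$ | $\varepsilon^{-2}$ |
| One of $k$ questionnaire modules observed | No cycle, $w=k$ | $\varepsilon^{-k}$ |
| One run of consecutive visits observed, out of $k$ | No cycle, $w=k$ | $\varepsilon^{-k}$ |
| At most one of three variables missing | Cycle | Superpolynomial |
| Any subset of three or more variables missing | Cycle | Superpolynomial |

For the fourth row, consider the earliest visit in a supposed cycle. The two runs through it would contain nested sets of the cycle's visits, which the definition forbids. The last row is the pattern family used in the simulations of [11].

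In the fifth row, a configuration on the three incomplete patterns is one tripartite graph for each value of $v_1$, and its copies are triangles. If its cost is $\gamma$, at least a $\gamma/2$ fraction of these graphs have cost at least $\gamma/2$. Configurations on fewer patterns have density at least $\gamma^2$. Thus $\Delta$ is the triangle removal function, up to polynomial changes.

Fox's theorem [7] then bounds $N^*/\sqrt K$ by a tower of height $O(\log(1/\varepsilon))$. In the other direction, Proposition 4 does not use the removal lemma. Any proof that some test succeeds with $\Psi(\varepsilon)\sqrt K$ rows in this four-variable problem is therefore a proof of triangle removal, with $1/\Delta(C\varepsilon)\le C\Psi(\varepsilon)$.

## 5 Discussion and Relevant Work

The results have several limitations. They concern finite alphabets and a fixed pattern family, and the constants can grow quickly with the number of patterns. The lower bounds are worst-case over designs and use an always observed block with many values. Some restriction to large $K$ is necessary, since $O(K/\varepsilon^2)$ rows always suffice to estimate the whole observed law. For cyclic families we reduce the rate to $\Delta$ but do not determine $\Delta$. As with any test based on observed data, the conclusion concerns compatibility with the assumptions, and a different mechanism may produce the same observed law.

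Regularity cannot be dropped from Proposition 3. Let $(X_2,X_3)$ be binary, with mass $\eta$ at $(1,1)$ and equal masses elsewhere. Hide $X_3$ at $(1,0)$ and hide $X_2$ at $(0,1)$. Then $D=O(\eta)$. Both $g_{\{1,2\}}$ and $g_{\{1,3\}}$ tend to one at $(1,1)$, whereas MAR bounds their sum by one, so $\operatorname{dist}\ge1/3-O(\eta)$.

Without restrictions on the full-data law, MAR is untestable on finite spaces [8, 12]. Jaeger [10] tested it under additional distributional constraints, using a likelihood ratio. The closest work is by Morikawa, Kano and Sugasawa [13]. They characterize the mechanisms under which conditional completion preserves the full-data law, and they test by comparing completed data with a fitted model. Proposition 1 and the idea of testing imputed rows are versions of theirs. To our knowledge, the alphabet-free stability bounds, the minimax rates and the connection with removal are new.

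Simas, Wallin and Xiong [17] obtain the separation rate $N^{-1/2}$ for general missing data hypotheses on a fixed finite space, under regularity conditions. Theorem 1 supplies the dependence on the size of the space for our hypothesis. It also shows that the familiar form $\sqrt K/\varepsilon^2$ fails exactly when $w\ge3$. Berrett and Samworth [4] give minimax bounds for testing Missing Completely At Random, where the pattern family enters through the compatibility of marginal distributions.

Several of our tools are standard. Collision statistics and random sign perturbations come from uniformity testing [15], and moment matching is a common route to lower bounds [19]. The use of Behrend's sets to obstruct polynomial removal is due to Ruzsa and Szemerédi [16], and Alon [1] developed it into a dichotomy for subgraph testing.

## 6 Conclusion

The known generative model that makes imputation possible in the model-X framework also makes the MAR and MIR assumptions jointly testable. For regular designs and a fixed separation, a test on the imputed rows needs order $\sqrt K$ observations, as in goodness-of-fit testing with complete data. The dependence on the separation is set by the missingness patterns. It is a power determined by their width when they have no cycle, and it is governed by hypergraph removal when they have one.

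## References

[1] N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms* 21, 2002.

[2] C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30, 1983.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.

[4] T. B. Berrett and R. J. Samworth. Optimal nonparametric testing of Missing Completely At Random, and its connections to compatibility. *Ann. Statist.* 51, 2023.

[5] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80, 2018.

[6] R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *J. ACM* 30, 1983.

[7] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.* 174, 2011.

[8] R. D. Gill, M. J. van der Laan and J. M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics*, 1997.

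[9] W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.* 166, 2007.

[10] M. Jaeger. On testing the missing at random assumption. *ECML*, 2006.

[11] D. Koyuncu, A. Gittens and B. Yener. Extending model-X framework to missing data. arXiv:2202.13054.

[12] G. Molenberghs, C. Beunckens, C. Sotto and M. G. Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B* 70, 2008.

[13] K. Morikawa, Y. Kano and S. Sugasawa. On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

[14] V. Rödl, B. Nagle, J. Skokan, M. Schacht and Y. Kohayakawa. The hypergraph regularity method and its applications. *PNAS* 102, 2005.

[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

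[16] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[17] A. B. Simas, J. Wallin and Z. Xiong. A formulation of missing data models in two distribution spaces. arXiv:2612.38420.

[18] T. Tao. A variant of the hypergraph removal lemma. *J. Combin. Theory A* 113, 2006.

[19] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.* 40, 2011.
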